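# A conformable Newton-type method with memory for zeros of unknown real multiplicity, optimal among one-point methods using $f$ and $f'$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conformable Newton-type method of Candelario, Cordero, Torregrosa and Vassileva converges quadratically to simple zeros, with two evaluations per step. We update the order and the terminal of the derivative from earlier iterates. The resulting method still needs two evaluations per step. It converges locally to every zero near which $|f(x)|=|x-\bar x|^m\exp h(x)$, where $h$ is smooth and the real number $m>0$ is unknown. With two stored points and $h\in C^5$, its R-order is at least $2.269$. With all points stored and $h$ analytic, its R-order is at least $1+\sqrt2$, and at least $3$ if $m$ is an integer. We also prove that no deterministic method evaluating $f$ and $f'$ at one point per step can guarantee an order above $1+\sqrt2$ on this class. This holds whatever its memory, even if $m$ is known to lie in an arbitrarily short interval.

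*Keywords:* Nonlinear equations, Conformable derivative, Newton's method, Unknown multiplicity, Methods with memory, Optimal order

## 1. Introduction

The Newton-type schemes of [4, 5] for solving $f(x)=0$ rely on Caputo and Riemann–Liouville derivatives. A cheaper alternative is the conformable derivative [2, 3] of order $\alpha\in(0,1]$ and terminal $a$. For differentiable $f$ and $x>a$, it equals $(T^a_\alpha f)(x)=(x-a)^{1-\alpha}f'(x)$. Candelario, Cordero, Torregrosa and Vassileva [1] used it to define the method TFN,

$$x_{k+1}=a+\left((x_k-a)^\alpha-\alpha\frac{f(x_k)}{(T^a_\alpha f)(x_k)}\right)^{1/\alpha},\quad k=0,1,2,\ldots\tag{1}$$

We state their main result with the regularity used in its proof.

**Theorem 1** (Theorem 3, [1])**.** Let $f$ be smooth near a zero $\bar x>a$, with $(T^a_\alpha f)(\bar x)\ne0$. For $x_0$ close enough to $\bar x$, method (1) converges to $\bar x$ with order at least $2$.

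Write $u=f/f'$, $u_k=u(x_k)$ and $e_k=x_k-\bar x$. Then (1) takes the form

$$x_{k+1}=a+(x_k-a)\left(1-\frac{\alpha u_k}{x_k-a}\right)^{1/\alpha},\tag{2}$$

which we use for every $\alpha>0$ and on either side of $a$.

Theorem 1 has been extended to multipoint schemes [6] and to systems [7], again for nondegenerate solutions. Without memory, two evaluations cannot give an order above $2$ [8], and the general Kung–Traub bound has recently been proved by Colbrook [9]. With memory, interpolation of the values of $f$ and $f'$ gives orders approaching $3$ at simple zeros [10], and $3$ cannot be exceeded [11].

Here we drop the hypothesis that the zero is simple. We say that a continuous function $f$ has a zero of *multiplicity* $m>0$ at $\bar x$ if, on both sides of $\bar x$,

$$|f(x)|=|x-\bar x|^m\exp h(x),\tag{3}$$

with $h$ sufficiently smooth near $\bar x$. The number $m$ need not be an integer, and Theorem 1 concerns $m=1$. From (3),

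$$u(x)=\frac{x-\bar x}{m+(x-\bar x)h'(x)}.\tag{4}$$

For fixed $a<\bar x$, scheme (2) therefore gives $e_{k+1}=(1-1/m)e_k+O(e_k^2)$. When $m\neq1$, it converges at best linearly, and for $m<1/2$ the zero is repelling.

The standard remedy for unknown $m$, due to Schröder [12], is to solve $u(x)=0$, whose zero is simple. His method has order $2$ and needs $f''$. The schemes of Van de Vel [13], King [14], and Cordero, Neta and Torregrosa [15] avoid $f''$, but they too see $f$ only through $u$. By [11], one new value of $u$ per step cannot give an order above $2$. Traub's Steffensen-type method with memory [10], applied to $u$, has order $1+\sqrt2$, but it takes four evaluations per step. If $m$ is known to be an integer, it can be found by rounding an estimate, and the problem reduces to that of a simple zero. No such reduction is available for real $m$.

We obtain order $1+\sqrt2$ with two evaluations per step, for every real $m>0$ and analytic $h$, and we prove that this order is the best possible for these evaluations. To our knowledge, both results are new. The same method has order $3$ at zeros of integer multiplicity, including the simple zeros of Theorem 1 when $f$ is analytic. That value is classical, and we include it to show that the wider scope costs nothing in order. Throughout, *R-order at least* $\tau$ means that $|e_k|\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$.

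The method is derived in Section 2, and its local convergence is proved in Section 3. Section 4 establishes the optimality of the order, and Section 5 collects some conclusions.

## 2. Deduction of the method

We allow $a$ and $\alpha$ to change at each step, subject to $x_k-a_k=\alpha_ku_k$. The bracket in (2) then vanishes, and

$$x_{k+1}=a_k=x_k-\alpha_ku_k.\tag{5}$$

The ideal terminal is $\bar x$, so the task is to estimate it from the available data.

Put $L=\log|f|$ and $\ell_a(x)=\log|x-a|$, so that $L=m\ell_{\bar x}+h$. Each step supplies both $L(x_k)$ and $L'(x_k)=1/u_k$. Methods based on $u$ discard the first of these numbers.

Fix the length of the memory, $N\in\{1,2,\ldots\}\cup\{\infty\}$. At step $k\ge1$, let $n=\min\{k,N\}$ and

$$Y=(x_{k-1},x_{k-1},\ldots,x_{k-n},x_{k-n}),\qquad \omega(a)=\prod_{i=k-n}^{k-1}(x_i-a)^2.$$

The divided differences

$$L_1=L[Y,x_k],\quad L_2=L[Y,x_k,x_k],\quad I_1(a)=\ell_a[Y,x_k],\quad I_2(a)=\ell_a[Y,x_k,x_k]$$

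can be computed without further evaluations of $f$. If $h_1$ and $h_2$ denote the corresponding divided differences of $h$, then

$$L_1=mI_1(\bar x)+h_1,\qquad L_2=mI_2(\bar x)+h_2.\tag{6}$$

Near the zero, the singular terms in (6) dominate. Neglecting $h_1,h_2$ and eliminating $m$, we are led to solve $\Phi(a)=0$, where

$$\Phi(a)=L_1I_2(a)-L_2I_1(a),\qquad \Phi'(a)=\frac{L_1+(x_k-a)L_2}{(x_k-a)^2\,\omega(a)}.\tag{7}$$

If $m$ has been recognized as an integer $\nu$, the second relation in (6) suffices, and we take instead

$$\Phi(a)=\nu I_2(a)-L_2,\qquad \Phi'(a)=\frac{\nu}{(x_k-a)^2\,\omega(a)}.\tag{8}$$

Both derivatives follow from Lemma 2(i) below. Locating a singularity from two consecutive divided differences is in the spirit of Larkin's method for poles [16]. The preliminary estimate $\hat m_k$ used next is a difference form of Traub's estimate $\log|f|/\log|u|$ [10].

We call the following adaptive fractional Newton-type method $\mathrm{AFN}_N$. It stops if it meets the zero exactly.

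*Start.* Set $x_{-1}=x_0+u_0$, $\alpha_0=u_0/(u_{-1}-u_0)$ and $x_1=x_0-\alpha_0u_0$. The point $x_{-1}$ is not used again.

*Step $k\ge1$.*

1. Evaluate $f$ and one conformable derivative (equivalently, $f'$) at $x_k$, and compute
$$\hat m_k=\frac{\log|f(x_k)/f(x_{k-1})|}{\log|u_k/u_{k-1}|}.$$
2. Let $\nu$ be a positive integer nearest to $\hat m_k$. If $|\hat m_k-\nu|\le|u_{k-1}|^{1/2}$, use (8) and put $b_0=x_k-\nu u_k$. Otherwise, use (7) and put $b_0=x_k-\hat m_ku_k$.
3. Compute $b_{j+1}=b_j-\Phi(b_j)/\Phi'(b_j)$ for $j=0,1$.
4. Set $a_k=b_2$ and $\alpha_k=(x_k-a_k)/u_k$, and obtain $x_{k+1}$ from (5).

Besides its two evaluations, a step takes $O(n^2)$ arithmetic operations, $O(n)$ logarithms and one square root.

## 3. Convergence analysis

We first estimate divided differences of the logarithm. Nodes may be repeated, and they may lie on both sides of $a$.

**Lemma 2.** Let $a$ be real and different from all the real nodes below.

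(i) We have
$$\frac{d}{da}\,\ell_a[z_0,\ldots,z_j]=\frac{(-1)^{j+1}}{\prod_{i=0}^j(z_i-a)}.$$

(ii) If $r_i\le|z_i-a|\le2$ with $0<r_i\le1$, then $|\ell_a[z_0,\ldots,z_j]|\le2/\prod_{i=0}^j r_i$.

(iii) Let $Y=(y_1,y_1,\ldots,y_n,y_n)$ with $n\ge1$, and let $x$ be a further node. Put
$$\omega=\prod_i(y_i-a)^2,\quad s=x-a,\quad d=\min_i|y_i-a|,\quad S=\sum_i\frac d{|y_i-a|},\quad\Lambda=\log\frac d{|s|}.$$
If $|s|\le d$, then
$$\big|\omega\,\ell_a[Y,x]+\Lambda\big|\le3S,\qquad\big|s\omega\,\ell_a[Y,x,x]-1\big|\le3S(1+\Lambda)\exp(-\Lambda).$$

*Proof.* The divided difference of $x\mapsto1/(x-z)$ at $z_0,\ldots,z_j$ is $(-1)^j/\prod_i(z_i-z)$. Since $\partial_a\ell_a(x)=-1/(x-a)$, this gives (i).

Next, with $\mathrm i$ the imaginary unit,

$$\ell_a(x)=\int_0^\infty\left(\frac t{1+t^2}+\operatorname{Im}\frac1{x-a+\mathrm it}\right)dt.$$

Hence, for $j\ge1$,

$$\ell_a[z_0,\ldots,z_j]=(-1)^j\operatorname{Im}\int_0^\infty\frac{dt}{\prod_{i=0}^j(z_i-a+\mathrm it)}.\tag{9}$$

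By the Cauchy–Schwarz inequality, the first two factors contribute at most $\pi/(2\sqrt{r_0r_1})\le2/(r_0r_1)$ to this integral. Each remaining factor contributes at most $1/r_i$. This proves (ii) for $j\ge1$, and the case $j=0$ is immediate.

For (iii), let $W(t)=\prod_i\big(1+\mathrm it/(y_i-a)\big)^{-2}$. All its factors have modulus at most $1$, so

$$|W(t)|\le\min\{1,d^2/t^2\},\qquad|W(t)-1|\le2St/d.$$

By (9),

$$\omega\,\ell_a[Y,x]=\operatorname{Im}\int_0^\infty\frac{W(t)\,dt}{s+\mathrm it},\qquad\omega\,\ell_a[Y,x,x]=-\operatorname{Im}\int_0^\infty\frac{W(t)\,dt}{(s+\mathrm it)^2}.$$

In the first expression, replacing $W$ by $1$ on $[0,d]$ gives $-\Lambda-\frac12\log(1+s^2/d^2)$, with an error of at most $2S$. The integral over $[d,\infty)$ has modulus at most $1/2$. Since $S\ge1$, the first estimate follows.

In the second expression, replacing $W$ by $1$ everywhere gives $1/s$. The error is at most

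$$\int_0^d\frac{2St\,dt}{d(s^2+t^2)}+\int_d^\infty\frac{2\,dt}{t^2}\le\frac{S(2\Lambda+1)+2}{d}.$$

Multiplying by $|s|=d\exp(-\Lambda)$ gives the second estimate. □

Let $\rho_N$ and $\sigma_N$ be the unique numbers greater than $1$ such that

$$\rho_N=1+2\sum_{j=1}^N\rho_N^{-j},\qquad\sigma_N=2\sum_{j=0}^N\sigma_N^{-j}.\tag{10}$$

They increase with $N$, as shown in Table 1.

| $N$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_N$ (any $m>0$) | 2 | 2.269 | 2.359 | 2.392 | $1+\sqrt2$ |
| $\sigma_N$ (integer $m$) | 2.732 | 2.919 | 2.974 | 2.991 | 3 |

Table 1: Solutions of (10), rounded down.

**Theorem 3.** Let $f$ satisfy (3) for some real $m>0$. Suppose that $h\in C^{2N+1}$ near $\bar x$ if $N$ is finite, and that $h$ is analytic near $\bar x$ if $N=\infty$. If $x_0\neq\bar x$ is close enough to $\bar x$, then $\mathrm{AFN}_N$ is well defined. Either it reaches $\bar x$ in finitely many steps, or $x_k\to\bar x$ and $\alpha_k\to m$ with the following estimates. Here $k\geq1$,

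$$Q_k=\prod_{i=k-n}^{k-1}(Ae_i)^2,\qquad n=\min\{k,N\},$$

and the constants $A,C$ depend only on $f$ and $N$.

(a) If $m$ is not an integer, then
$$|e_{k+1}|\le C|e_k|\left(Q_k+e_{k-1}^4\right),$$
and the R-order is at least $\rho_N$.

(b) If $m$ is an integer, then
$$|e_{k+1}|\le Ce_k^2\left(Q_k+|e_k|^3\right),$$
and the R-order is at least $\sigma_N>\rho_N$. In particular, $e_{k+1}=o(e_k^2)$.

*Proof.* Choose $A\ge1$ and a closed interval centred at $\bar x$ on which $|(x-\bar x)h'(x)|\le m/2$ and

$$|h[z_0,\ldots,z_j]|\le A^j,\qquad1\le j<2N+2.$$

For $N=\infty$, this is possible by Cauchy's estimates. Below, $C$ denotes constants that depend only on $f$ and $N$. All smallness requirements on $|e_0|$ are independent of $k$.

By (4), $u$ is of class $C^2$ and $u'(\bar x)=1/m$. Thus $\alpha_0=1/u[x_0,x_{-1}]=m+O(e_0)$, and $e_1=O(e_0^2)$.

Fix $\theta=\exp(-38)$, and suppose inductively that

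$$0<|e_i|\le\theta|e_{i-1}|,\qquad1\le i\le k.\tag{11}$$

This holds for $k=1$ when $|e_0|$ is small. We may also assume that $A|e_0|\le1$ and $(Ae_0)^2\le m$. Then $Q_k\le(Ae_{k-1})^2\le\min\{1,m\}$.

*The preliminary estimate.* By (3) and (4), the function

$$H=\log|f|-m\log|u|=h+m\log\big(m+(x-\bar x)h'\big)$$

is Lipschitz near $\bar x$. Moreover, $|u_k/u_{k-1}|\le3\theta$. Therefore

$$|\hat m_k-m|=\frac{|H(x_k)-H(x_{k-1})|}{\big|\log|u_k/u_{k-1}|\big|}\le C|e_{k-1}|.$$

The tolerance $|u_{k-1}|^{1/2}$ is comparable to $|e_{k-1}|^{1/2}$. So, for small $|e_0|$, the method selects (8) with $\nu=m$ if $m$ is an integer, and it selects (7) otherwise. Put $\eta_j=|b_j-\bar x|/|e_k|$. From (4),

$$\eta_0\le C|e_{k-1}|\ \text{ in case (a)},\qquad\eta_0\le C|e_k|\ \text{ in case (b)}.\tag{12}$$

*Estimates for $\Phi$.* Write $\Pi=\omega(\bar x)$, so that $Q_k=A^{2n}\Pi$. Apply Lemma 2(iii) at $a=\bar x$. By (11), we have $S\le2$ and $\Lambda=\log|e_{k-1}/e_k|\ge38$. Hence

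$$|\Pi I_1(\bar x)+\Lambda|\le6,\qquad|e_k\Pi I_2(\bar x)|\le7.\tag{13}$$

Since $|h_1|\le A^{2n}$ and $|h_2|\le A^{2n+1}$, relations (6) give

$$|\Pi L_1+m\Lambda|\le7m,\qquad|e_k\Pi L_2|\le8m.$$

Let $K=\{a:|a-\bar x|\le|e_k|/2\}$. For $a\in K$ and $s=x_k-a$, we have $1/2\le s/e_k\le3/2$. Also $\sum_{i<k}|a-\bar x|/|e_i|\le\theta$, which yields $1/2\le\omega(a)/\Pi\le2$. Finally,

$$\Pi\,|L_1+sL_2|\ge m\Lambda-19m\ge m\Lambda/2.$$

Consequently, on $K$,

$$|\Phi'|\ge\frac{m\Lambda}{9e_k^2\Pi^2}\ \text{ in case (a)},\qquad|\Phi'|\ge\frac m{5e_k^2\Pi}\ \text{ in case (b)}.\tag{14}$$

In case (a), logarithmic differentiation of $\Phi'$ gives

$$\left|\frac{\Phi''(a)}{\Phi'(a)}\right|\le\frac{|L_2|}{|L_1+sL_2|}+\frac2{|s|}+\sum_{i=k-n}^{k-1}\frac2{|x_i-a|}\le\frac{16}{\Lambda|e_k|}+\frac4{|e_k|}+\frac8{|e_{k-1}|}\le\frac5{|e_k|}.$$

In case (b), the first term is absent and the same bound holds. As $K$ has length $|e_k|$, it follows that

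$$|\Phi''(a)/\Phi'(b)|\le C/|e_k|,\qquad a,b\in K.\tag{15}$$

We now evaluate $\Phi$ at the zero. In case (a), the terms containing $m$ cancel by (6), leaving $\Phi(\bar x)=h_1I_2(\bar x)-h_2I_1(\bar x)$. By (13) and (14), for $b\in K$,

$$\left|\frac{\Phi(\bar x)}{\Phi'(b)}\right|\le\frac{9|e_k|Q_k}{m\Lambda}\big(7+A|e_k|(\Lambda+6)\big)\le C|e_k|Q_k.$$

In case (b), $\Phi(\bar x)=-h_2$, and so $|\Phi(\bar x)/\Phi'(b)|\le Ce_k^2Q_k$.

*The two corrections.* We have

$$b_{j+1}-\bar x=\frac{\Phi(\bar x)-\Phi(b_j)-\Phi'(b_j)(\bar x-b_j)}{\Phi'(b_j)}-\frac{\Phi(\bar x)}{\Phi'(b_j)}.$$

Whenever $b_j\in K$, Taylor's formula and (15) give

$$\eta_{j+1}\le C(\eta_j^2+Q_k)\ \text{ in case (a)},\qquad\eta_{j+1}\le C(\eta_j^2+|e_k|Q_k)\ \text{ in case (b)}.$$

By (12), both $b_0$ and $b_1$ lie in $K$ when $|e_0|$ is small. Two applications of these inequalities give $\eta_2\le C(e_{k-1}^4+Q_k)$ in case (a), and $\eta_2\le C(e_k^4+|e_k|Q_k)$ in case (b). Since $|e_{k+1}|=\eta_2|e_k|$, these are the stated error bounds.

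In both cases, $|e_{k+1}/e_k|\le Ce_{k-1}^2\le\theta$, which continues the induction (11). Thus $x_k\to\bar x$, and

$$\alpha_k=(1-e_{k+1}/e_k)\big(m+e_kh'(x_k)\big)$$

is positive and tends to $m$.

*The order.* Put $t_k=-\log(M|e_k|)$. Here $M\ge A$ is a constant large enough to absorb $C$, which is possible because $n\geq1$. We take $M|e_0|<1$, so that all $t_k$ are positive. The error bounds become

$$t_{k+1}\ge t_k+\min\Big\{2\sum_{i=k-n}^{k-1}t_i,\ 4t_{k-1}\Big\}\quad\text{in case (a)},$$

$$t_{k+1}\ge\min\Big\{2\sum_{i=k-n}^{k}t_i,\ 5t_k\Big\}\quad\text{in case (b)}.$$

Suppose that $N$ is finite. In case (a), choose $c>0$ with $t_i\ge c\rho_N^i$ for $0\le i\le N$. Equation (10) and the inequality $\rho_N^2\le\rho_N+4$ extend this bound to every $i$. Case (b) is identical, using $\sigma_N<5$.

Suppose that $N=\infty$, and write $\rho=1+\sqrt2$. In case (a), choose $c>0$ with $t_i\ge c(\rho^i+1)$ for $i=0,1$. If this bound holds up to $k\ge1$, then

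$$t_k+2\sum_{i<k}t_i\ge c\big(\rho^{k+1}+1+2k-\sqrt2\big),\qquad t_k+4t_{k-1}\ge c\big(\rho^{k+1}+5\big).$$

So it holds for $k+1$. In case (b), the bound $t_i\ge c(3^i+1)$ propagates in the same way, because $2\sum_{i\le k}(3^i+1)=3^{k+1}+2k+1$.

Since $|e_k|\le\exp(-t_k)$, the stated orders follow. □

Under the hypotheses of Theorem 1, part (b) applies for every finite $N$. Already $N=1$ raises the order from $2$ to $1+\sqrt3$.

## 4. Optimality of the order

Let $D=[-1,1]$. A *one-point method* is any deterministic rule that selects $x_k\in D$ from $x_0$ and all the values $f(x_i),f'(x_i)$ with $i<k$. The rule need not be continuous or stationary. Where it is undefined or would leave $D$, we complete it arbitrarily.

Every conformable derivative at $x_i$ is determined by $f'(x_i)$. Hence the definition covers (1) with any choice of $a_k$ and $\alpha_k$ based on these data. It also covers $\mathrm{AFN}_N$, after a shift of index to count $x_{-1}$.

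For $0<m_-<m_+$, let $\mathcal F(m_-,m_+)$ consist of the functions

$$f(x)=\operatorname{sgn}(x-\bar x)\,|x-\bar x|^m\exp h(x),\tag{16}$$

where $|\bar x|\le1/2$, $m_-<m<m_+$, and $h$ is entire and real on $\mathbb R$.

The next proof follows the strategy of Brent, Winograd and Wolfe [11]: the zero is moved repeatedly without changing the data already seen. The new ingredient is a simultaneous change of $m$, which cancels the largest divided difference of the correction.

**Theorem 4.** Let $\rho=1+\sqrt2$ and $0<m_-<m_+$. There is a constant $E>0$ such that every one-point method has the following properties.

(a) For each $x_0\in D$, there is $f\in\mathcal F(m_-,m_+)$ for which $|x_k-\bar x|\ge\exp(-E\rho^k)$ for all $k\ge0$.

(b) There is a single $f\in\mathcal F(m_-,m_+)$ for which no rational initial estimate in $D$ yields an R-order greater than $\rho$.

*Proof.* (a) We take $E$ large in terms of $m_-$ and $m_+$ only. Put

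$$t_k=E(\rho^k-2^{k-1}),\qquad r_k=\exp(-t_k).$$

Direct summation gives, for $k\ge1$,

$$t_k-2t_{k-1}=E(\rho-2)\rho^{k-1},\qquad t_k-t_{k-1}-2\sum_{i=0}^{k-2}t_i=E\big(2^{k-2}+\sqrt2-1\big).\tag{17}$$

In particular, we may assume that $r_0\le1/6$ and $r_{k+1}\le r_k/4$.

We construct functions $f_k$ of the form (16), with zero $\xi_k$, multiplicity $m_k$ and a polynomial in place of $h$. We begin with $\xi_0=0$, $m_0=(m_-+m_+)/2$ and the zero polynomial.

For $k\geq1$, let $x_k$ be the point that the method selects from the data of $f_k$ at $x_0,\ldots,x_{k-1}$. For every $k\geq0$, set $\xi_{k+1}=\xi_k\pm2r_k$, with the sign chosen so that $|x_k-\xi_{k+1}|\ge2r_k$. Since $\sum_{j>i}2r_j\le r_i$, we have

$$|x_i-a|\ge r_i\quad\text{for all }i<k\text{ and all }a\text{ between }\xi_k\text{ and }\xi_{k+1}.\tag{18}$$

Thus later zeros never cross $x_i$. Also, $|\xi_k|\le3r_0\le1/2$.

For $k=0$, only the zero is changed. For $k\ge1$, we shall choose $m_{k+1}$ and add to $h$ the Hermite interpolant $q_k$ of

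$$G=m_k\ell_{\xi_k}-m_{k+1}\ell_{\xi_{k+1}}$$

at the nodes $(z_0,\ldots,z_{2k-1})=(x_0,x_0,\ldots,x_{k-1},x_{k-1})$. Then $f_{k+1}$ and $f_k$ have the same values and derivatives at these nodes. Let $c_j=G[z_0,\ldots,z_j]$ be the Newton coefficients of $q_k$. We claim that $m_{k+1}$ can be chosen so that

$$|m_{k+1}-m_k|\le\gamma_k,\qquad\max_j|c_j|\le\gamma_k,\qquad\text{where }\gamma_k=\exp(-E2^{k-3}).\tag{19}$$

We take $E$ so large that $\sum_{k\geq1}\gamma_k<(m_+-m_-)/2$. Then (19) keeps the multiplicities, and their limit, inside $(m_-,m_+)$.

To prove the claim, write

$$x=x_{k-1},\qquad r=r_{k-1},\qquad P=\prod_{i=0}^{k-2}r_i^2,\qquad\varepsilon=\exp(-E2^{k-2}).$$

By (17), $r_k\le\varepsilon rP$. Put $\Delta_j=(\ell_{\xi_k}-\ell_{\xi_{k+1}})[z_0,\ldots,z_j]$. Lemma 2(i) and (18) give

$$|\Delta_j|\le\frac{2r_k}{rP}\le2\varepsilon\quad(j\le2k-2),\qquad|\Delta_{2k-1}|\le\frac{2r_k}{P\min_a(x-a)^2},\tag{20}$$

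where $a$ ranges between $\xi_k$ and $\xi_{k+1}$. There are three cases.

*Case 1: $k=1$.* Take $m_2=m_1$. By (17), (18) and (20), both coefficients have modulus at most $2m_+r_1/r_0^2=2m_+\exp(-(\rho-2)E)$. This is at most $\gamma_1$ for large $E$.

*Case 2: $k\ge2$ and $|x-\xi_k|\ge2\sqrt r$.* Take $m_{k+1}=m_k$. Here $|x-a|\ge\sqrt r$, so (20) gives $|c_j|\le2m_+\varepsilon\le\gamma_k$ for every $j$.

*Case 3: $k\ge2$ and $|x-\xi_k|<2\sqrt r$.* Let $Y=(z_0,\ldots,z_{2k-3})$, $I_1(a)=\ell_a[Y,x]$ and $I_2(a)=\ell_a[Y,x,x]$. For $a$ between $\xi_k$ and $\xi_{k+1}$, the quantities in Lemma 2(iii) satisfy

$$r\le|s|\le3\sqrt r,\qquad r_{k-2}\le d\le2,\qquad S\le k,\qquad\omega\ge P.$$

By (17),

$$\tfrac15E\rho^{k-2}-\log3\le\Lambda\le E\rho^{k-1}.$$

For large $E$, uniformly in $k$, we therefore have $3S\le\Lambda$ and $3S(1+\Lambda)\exp(-\Lambda)\le1/2$. The lemma gives

$$|I_1(a)|\le2\Lambda/P,\qquad|s\omega I_2(a)|\ge1/2.$$

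In particular, $I_2$ does not vanish between $\xi_k$ and $\xi_{k+1}$. Choose

$$m_{k+1}=m_k\,\frac{I_2(\xi_k)}{I_2(\xi_{k+1})},$$

so that $c_{2k-1}=0$. By Lemma 2(i), $|I_2'/I_2|=1/|s^2\omega I_2|\le2/r$. Hence $|\log(m_{k+1}/m_k)|\le4r_k/r\le4\varepsilon P$, and

$$|m_{k+1}-m_k|\le8m_+\varepsilon P.$$

For $j\le2k-2$,

$$c_j=m_k\Delta_j+(m_k-m_{k+1})\,\ell_{\xi_{k+1}}[z_0,\ldots,z_j].$$

The last divided difference has modulus at most $2/P$ for $j\le2k-3$, by Lemma 2(ii). For $j=2k-2$, it equals $I_1(\xi_{k+1})$. Consequently,

$$|c_j|\le18m_+E\rho^{k-1}\exp(-E2^{k-2}).$$

For large $E$, this is at most $\gamma_k$ for all $k\ge2$, and so is $8m_+\varepsilon P$. This proves (19).

On the complex disc $|z|\le R$, the Newton form gives $|q_k(z)|\le2k\gamma_k(1+R)^{2k}$. These bounds are summable for every $R$, so $h=\sum_kq_k$ is entire. Together with $\bar x=\lim\xi_k$ and $m=\lim m_k$, it defines a function $f\in\mathcal F(m_-,m_+)$.

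The data of $f_k$ at $x_i$ are constant for $k>i$. By (18), they converge to the data of $f$. Thus the method, applied to $f$, generates exactly the constructed sequence, and

$$|x_k-\bar x|\ge r_k\ge\exp(-E\rho^k).$$

(b) We interleave the runs of the method from all rational points of $D$. Choose a list of these runs in which each appears infinitely often. In phase $l$, advance the $l$th run of the list by $lK+1$ points, where $K$ is the total number of points used before that phase.

The interleaved procedure is itself a one-point method, so (a) provides a function $f$ for it. Let $k$ be the index, within its own run, of the last point of phase $l$. Then $k\ge lK$, and the index of this point in the interleaved sequence is at most $k+K\le(1+1/l)k$. Its error is therefore at least

$$\exp\big(-E\rho^{(1+1/l)k}\big).$$

Every run contains such points with $l$ and $k$ arbitrarily large. Hence no run satisfies $|e_k|\le\exp(-c\tau^k)$ for all large $k$, with $c>0$ and $\tau>\rho$. □

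Part (b) includes initial estimates arbitrarily close to $\bar x$, so it applies to local convergence as understood in Theorems 1 and 3. Combining it with Theorem 3 for $N=\infty$, we obtain the following.

**Corollary 5.** For any $0<m_-<m_+$, the largest local R-order that a one-point method can attain for all functions in $\mathcal F(m_-,m_+)$ is exactly $1+\sqrt2$. The method $\mathrm{AFN}_\infty$ attains it without knowing $m_-$ or $m_+$.

## 5. Concluding remarks

Adapting the order and the terminal of the conformable derivative improves Theorem 1 in two respects, with the same number of evaluations per step. The zero may have any real multiplicity in the sense of (3), and the order exceeds $2$ as soon as two previous points are stored and $h\in C^5$. For analytic $h$ and full memory, the order $1+\sqrt2$ is optimal among deterministic one-point methods using $f$ and $f'$. Not knowing a real multiplicity thus lowers the best attainable order from $3$ to $1+\sqrt2$, rather than to the value $2$ allowed by Schröder's transformation.

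The convergence results are local, assume exact arithmetic, and require (3) on both sides of the zero. We report no numerical experiments and make no claim about rounding errors. Theorem 4 does not address methods that use higher derivatives or that evaluate $f$ and $f'$ at different points.
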